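\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[1]{\langle #1\rangle}

\title{The Cost of Latency in Matrix Multiplication\\ on Tensor Core Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor core unit multiplies a tall matrix by a small square one in a single instruction. In the $(m,\ell)$-TCU model, the square operand has $m$ entries and each instruction has latency $\ell$. Chowdhury, Silvestri and Vella showed that two $\sqrt n\times\sqrt n$ matrices can then be multiplied in time $O((m+\ell)(n/m)^{\omega/2+\eps})$.

We replace $\omega$ in this bound by a rectangular exponent $\omega(k)$, where $k$ decreases as the latency grows. With the best known exponents on both sides, this saves a factor of up to $(n/m)^{1/8}$. We prove a matching lower bound, for all $n,m,\ell$ and whatever the true value of $\omega(k)$, for algorithms that work over noncommutative rings and leave all nonscalar products to the unit. For arbitrary algebraic algorithms, we determine the optimal time up to a factor $n^\eps$ whenever $\ell=O(m)$ or $\ell\ge\min\{m^2,m^{3/4}n^{1/4}\}$.
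\end{abstract}

\section{Introduction}
Accelerators for neural networks, such as the one described in~\cite{Jouppi}, are built around a circuit that multiplies matrices of fixed width. Chowdhury, Silvestri and Vella~\cite{CSV} abstracted this hardware as the \emph{$(m,\ell)$-TCU model}: a RAM that can multiply an $h\times\sqrt m$ matrix by a $\sqrt m\times\sqrt m$ matrix in time $h\sqrt m+\ell$, for any $h\ge\sqrt m$.

Their basic results concern the product of two $\sqrt n\times\sqrt n$ matrices. If $\omega$ denotes the exponent of matrix multiplication, Theorems~1 and~2 of~\cite{CSV} give the running times
\begin{equation}\label{eq:old}
O\left((m+\ell)\left(\frac nm\right)^{\omega/2+\eps}\right)
\qquad\text{and}\qquad
O\left(\frac{n^{3/2}}{m^{1/2}}+\frac nm\,\ell\right).
\end{equation}
The first algorithm does little work, but pays the latency for every small product. The second makes only $n/m$ calls, but its work is cubic. It is optimal when subtraction is forbidden. \emph{What does latency cost when fast matrix multiplication is allowed?}

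This paper answers the question in terms of the exponent $\omega(k)$ of multiplying an $x^k\times x$ matrix by an $x\times x$ matrix. For $n>m$ let
\begin{equation}\label{eq:F}
k=\max\left\{0,\;1-\frac{2\log(1+\ell/m)}{\log(n/m)}\right\},
\qquad
F(n)=(m+\ell)\left(\frac nm\right)^{\omega(k)/2},
\end{equation}
and for $n=m$ take $k=0$. Our results are the following.
\begin{enumerate}
\item \textbf{A faster algorithm.} The product can be computed in time $O(F(n)(n/m)^\eps)$ (Theorem~\ref{thm:upper}). With the known exponents this is
\[
O\left(\left(\frac nm\right)^{9/8+\eps}\sqrt{m(m+\ell)}+\left(\frac nm\right)^{1+\eps}\ell\right).
\]
\item \textbf{A matching lower bound.} Every algorithm that does not use commutativity, and whose CPU only forms linear combinations, needs time $F(n)$ (Theorem~\ref{thm:ring}). This class contains both algorithms in~\eqref{eq:old} as well as ours. The bound holds for all $n\ge m$ and all $\ell$.
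\item \textbf{Arbitrary algebraic algorithms.} Allow the algorithm to use commutativity, divisions, tests and CPU multiplications. If $\ell=O(m)$ or $\ell\ge\min\{m^2,m^{3/4}n^{1/4}\}$, the optimal time is $\min\{n^{\omega/2},F(n)\}$ up to a factor $O(n^\eps)$ (Corollary~\ref{cor:tight}). For the latencies in between, our lower bound for these algorithms (Theorem~\ref{thm:general}) need not match. If $\omega=9/4$, the gap is $O((n/m)^{1/48}n^\eps)$.
\end{enumerate}

Section~\ref{sec:prelim} states the known results that we use, and Section~\ref{sec:model} defines the classes of algorithms. Section~\ref{sec:algos} gives the upper bound, which is a short blocking argument, and applies it to Gaussian elimination and to graph problems. Most of the work is in Section~\ref{sec:lower}, where the lower bounds are derived from Strassen's asymptotic spectrum of tensors.

\subsection{Previous results}
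\paragraph{Tensor Core Units.}
Besides the problems treated in~\cite{CSV}, tensor units have been applied to reduction and scan~\cite{Dakkak} and to similarity search~\cite{AS}. We know of no improvement of~\eqref{eq:old}, other than through better bounds on $\omega$. Today the first bound reads $O((m+\ell)(n/m)^{9/8+\eps})$. For $\ell\le\sqrt{nm}$ one can also use the second algorithm as the base case of the first, which gives $O((n/m)^{9/8+\eps}m^{1/4}(m+\ell)^{3/4})$. None of these bounds reaches the term $n\ell/m$ before $\ell$ is of order $\sqrt{nm}$. Ours reaches it, up to $(n/m)^\eps$, at $\ell=m^{3/4}n^{1/4}$.

For instance, let $m=n^{2/3}$ and $\ell=n^{3/4}$. The exponents of $n$ in~\eqref{eq:old} are $9/8$ and $7/6$, the combination gives $53/48$, and the CPU alone gives $9/8$. We obtain $13/12$, and no algebraic algorithm has a smaller exponent unless $\omega<13/6$.

The lower bound in~\cite[Theorem~2]{CSV} counts elementary products, so it applies to semirings only. Communication lower bounds for fast algorithms, such as~\cite{BDHLS}, concern the schedules of a given recursion. Our lower bounds do not assume a recursive structure.

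\paragraph{Matrix multiplication.}
The current bound $\omega\le9/4$ was proved by OpenAI~\cite{OpenAI} over $\mathbb C$. Uzna\'nski~\cite{Uznanski} extended the method to rectangular products, and Amanov, van den Berg and Zuiddam~\cite{ABZ} prove both results over every field. We take all numerical exponents from these works and do not improve them.

Our lower bounds use Strassen's elimination of divisions~\cite{S73} and his spectral theory~\cite{S87,S88}. Lemma~\ref{lem:compress} is a variant of the compression arguments of Sch\"onhage~\cite{Sch} and Strassen~\cite{S88}. Vrana and Zuiddam~\cite[Lemma~1.5]{VZ} prove a related statement, in which one operand is restricted to a subspace.

\section{Preliminaries}\label{sec:prelim}
We fix an infinite field $\K$, and all exponents refer to $\K$. (The multiplication algorithm also works over finite fields.) Constants in upper bounds depend only on $\eps>0$ and $\K$.

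\subsection{Bilinear maps and exponents}
Let $\mm{a,b,c}$ be the bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix, and let $\mm r$ consist of $r$ independent scalar products. We write $S\le S'$ if $S$ is obtained from $S'$ by applying linear maps to the two inputs and to the output. The \emph{rank} of $S$ is the least $r$ with $S\le\mm r$. The \emph{border rank} of $S$ is at most $r$ if some map of rank at most $r$ over $\K[z,z^{-1}]$ equals $S$ plus terms with positive powers of $z$.

For $0\le k\le1$, let $\omega(k)$ be the infimum of all $\beta$ such that $\mm{\lceil x^k\rceil,x,x}$ has rank $O(x^\beta)$. Thus $\omega=\omega(1)$.

\begin{fact}[{\cite{OpenAI,Uznanski}, \cite[Theorem~1.2]{ABZ}}]\label{fact:exp}
We have $\omega(k)=2$ for $0\le k\le1/2$, and $\omega(k)\le1+k+1/(4k)$ for $1/2\le k\le1$.
\end{fact}

\begin{fact}[\cite{Bini}]\label{fact:bini}
The border rank of $\mm{d,d,d}$ is at least $d^\omega$.
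\end{fact}

\subsection{The asymptotic spectrum}
A \emph{spectral point} is a nonnegative function $\phi$ on bilinear maps that is monotone under $\le$, additive under direct sums, multiplicative under tensor products, and satisfies $\phi(\mm r)=r$. We write $|\theta|=\theta_1+\theta_2+\theta_3$.

\begin{fact}[{\cite{S87,S88}; see also \cite[Section~4]{ABZ}}]\label{fact:spec}
For each spectral point $\phi$ there is a $\theta\in[0,1]^3$ with $|\theta|\ge2$ such that $\phi(\mm{a,b,c})=a^{\theta_1}b^{\theta_2}c^{\theta_3}$ for all $a,b,c$. The set $\Delta$ of these vectors is invariant under permutations of the coordinates and contains $(0,1,1)$. Moreover,
\[
\omega(k)=\max_{\theta\in\Delta}\,(k\theta_1+\theta_2+\theta_3).
\]
\end{fact}
In particular, $\omega(k)$ is nondecreasing and $1$-Lipschitz, and $2\le\omega(k)\le2+k$.

\section[The (m,l)-TCU model]{The $(m,\ell)$-TCU model}\label{sec:model}
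We use the model of~\cite{CSV}, with one element of $\K$ per word. A CPU operation costs $1$. A \emph{call} multiplies an $h\times\sqrt m$ matrix by a $\sqrt m\times\sqrt m$ matrix and costs $h\sqrt m+\ell$, where the algorithm chooses $h\ge\sqrt m$. The running time is the worst-case sum of these costs. The inputs are two $\sqrt n\times\sqrt n$ matrices $A$ and $B$ with $n\ge m$, and we abbreviate
\[
N=\sqrt n,\qquad s=\sqrt m,\qquad R=N/s,\qquad t=1+\ell/m.
\]
Here $N$ and $s$ are integers. By~\eqref{eq:F}, we have $R^{1-k}=\min\{t,R\}$ and $F(n)=(m+\ell)R^{\omega(k)}$. We consider three nested classes of algorithms.

\paragraph{1: Algebraic algorithms.} For given $n,m,\ell$, such an algorithm is a finite computation tree. Its values are inputs, constants from $\K$, and results of earlier steps. A step applies $+,-,\times$ or $/$ to two values, makes a call on two matrices of values, or branches on a test of values. On every input the algorithm avoids division by zero and outputs values equal to the entries of $AB$.

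\paragraph{2: Ring algorithms.} These are the algebraic algorithms without divisions and tests that remain correct when the entries of $A$ and $B$ are noncommuting indeterminates. Constants commute with everything.

\paragraph{3: Tensor-only ring algorithms.} These are the ring algorithms in which every CPU multiplication has a constant operand.

\subsection{Discussion on the model}
Every bilinear recursion that ends in the tensor unit belongs to the third class. The larger classes have two additional powers. The CPU can multiply without paying latency. Also, commutativity gives $XY=(Y^TX^T)^T$, so one call can multiply a small matrix derived from $A$ by a wide matrix derived from $B$. Algorithms that operate on the bits of a word are outside all three classes.

\section{Algorithms}\label{sec:algos}

\subsection{Matrix multiplication}
A call with $st$ rows costs at most twice as much as a call with $s$ rows. We therefore make the leaves of the recursion tall. When $t\le R$, this turns $A$ into an $(R/t)\times R$ array of tall blocks and $B$ into an $R\times R$ array of square blocks, and we multiply the two arrays with a rectangular algorithm. To keep the constants independent of $n,m,\ell$, we round $k$ to a finite grid.

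Fix an integer $D\ge1/\eps$. By the definition of $\omega(\cdot)$, there is an integer $b\ge2$ such that, for every $j\in\{0,\dots,D\}$, the map $\mm{b^j,b^D,b^D}$ has a bilinear scheme with
\[
r_j=\left\lfloor b^{D\omega(j/D)+1}\right\rfloor\ge2b^{2D}
\]
products, some of which may be zero. Given $n,m,\ell$, let $j=\lceil kD\rceil$ and $h=\lceil sR^{1-k}\rceil$, and let $d\ge0$ be the least integer with $b^{Dd}\ge R$. Then $sb^{Dd}\ge N$ and $hb^{jd}\ge sR^{1-k}R^k=N$.

We pad $A$ with zeros to size $hb^{jd}\times sb^{Dd}$, and $B$ to size $sb^{Dd}\times sb^{Dd}$. We then apply the $j$th scheme recursively for $d$ levels, with the CPU forming the linear combinations of blocks. Each leaf multiplies an $h\times s$ matrix by an $s\times s$ matrix, which is one call since $h\ge s$.

\begin{theorem}\label{thm:upper}
For every $\eps>0$ and all $n\ge m$ and $\ell\ge0$, a tensor-only ring algorithm multiplies two $\sqrt n\times\sqrt n$ matrices in the $(m,\ell)$-TCU model in time
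\[
T(n)=O\left((m+\ell)\left(\frac nm\right)^{\omega(k)/2+\eps}\right),
\]
where $k$ is given by~\eqref{eq:F}.
\end{theorem}
\begin{proof}
A bilinear scheme remains valid on blocks of compatible sizes, so the algorithm is correct. Since $h\le2st$, we have $hs\le2(m+\ell)$, and a leaf costs $O(m+\ell)$. At height $i$ above the leaves there are $r_j^{d-i}$ subproblems. Their operands and results have at most $hs\,b^{2Di}$ entries each, and each subproblem forms a constant number of linear combinations of blocks. As $r_j\ge2b^{2D}$, the total time, padding included, is
\[
O\left((m+\ell)\sum_{i=0}^d r_j^{d-i}b^{2Di}\right)=O\left((m+\ell)\,r_j^d\right).
\]
Finally, $b^{Dd}\le b^DR$ and $\omega(j/D)\le\omega(k)+1/D$. Hence
\[
r_j^d\le(b^DR)^{\omega(k)+2/D}=O\left((n/m)^{\omega(k)/2+\eps}\right).\qedhere
\]
\end{proof}

The known rectangular exponents make the bound explicit.

\begin{corollary}\label{cor:explicit}
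If $k\le1/2$, and in particular if $\ell\ge m^{3/4}n^{1/4}$, then $F(n)=(m+\ell)n/m$. If $k\ge1/2$, then
\[
F(n)\le n\left(\frac nm\right)^{1/(8k)}\le\left(\frac nm\right)^{9/8}\sqrt{m(m+\ell)}.
\]
\end{corollary}
\begin{proof}
The condition on $\ell$ gives $t\ge R^{1/2}$ and so $k\le1/2$. The first claim is then Fact~\ref{fact:exp}. If $k\ge1/2$, then $t=R^{1-k}$, and $F(n)=mR^{1-k+\omega(k)}\le nR^{1/(4k)}$. By convexity, $1/(4k)\le1/4+(1-k)/2$ on $[1/2,1]$. Thus $nR^{1/(4k)}\le nR^{1/4}t^{1/2}$, which is the last expression.
\end{proof}

We will also need a second formula for $F$. For $\theta\in\Delta$ let
\[
F_\theta=(m+\ell)\,R^{|\theta|}\,t^{-\theta_1}=n\,R^{|\theta|-2}\,t^{1-\theta_1}.
\]

\begin{lemma}\label{lem:F}
We have $F(n)=\max_{\theta\in\Delta}F_\theta$. For fixed $m$ and $\ell$, the ratio $F(n)/n$ is nondecreasing in $n$.
\end{lemma}
\begin{proof}
If $t\le R$, then $F_\theta=(m+\ell)R^{k\theta_1+\theta_2+\theta_3}$, and Fact~\ref{fact:spec} applies. If $t>R$, then $k=0$ and
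\[
F_\theta=(m+\ell)(R/t)^{\theta_1}R^{\theta_2+\theta_3}\le(m+\ell)R^2=F(n),
\]
with equality at $\theta=(0,1,1)$. The second claim follows from $|\theta|\ge2$.
\end{proof}

\subsection{Gaussian Elimination without Pivoting}
Let $X$ be an $N\times N$ matrix whose leading principal minors are nonzero. Elimination without pivoting amounts to a factorization $X=LU$ into a unit lower triangular and an upper triangular matrix. The algorithm of~\cite{CSV} takes time $O(n^{3/2}/\sqrt m+n\ell/m+n\sqrt m)$.

We use the standard block recursion (see~\cite{BH}), returning $L^{-1}$ and $U^{-1}$ as well. Pad $X$ with an identity block to side $s2^d<2N$, and split it into four quadrants. Factor $X_{11}=L_1U_1$, set $Y=X_{21}U_1^{-1}$ and $Z=L_1^{-1}X_{12}$, and factor $X_{22}-YZ=L_2U_2$. Then
\[
L=\begin{pmatrix}L_1&0\\Y&L_2\end{pmatrix},\qquad
U=\begin{pmatrix}U_1&Z\\0&U_2\end{pmatrix},
\]
and the off-diagonal blocks of the inverses are $-L_2^{-1}YL_1^{-1}$ and $-U_1^{-1}ZU_2^{-1}$. Products are computed with Theorem~\ref{thm:upper}. Subproblems of side $s$ are solved by the same recursion on the CPU, in time $O(m^{\omega/2+\eps})$.

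\begin{theorem}
The factorization $X=LU$ can be computed in the $(m,\ell)$-TCU model in time
\[
T(n)=O\left(F(n)(n/m)^\eps+\sqrt n\,m^{(\omega-1)/2+\eps}\right).
\]
\end{theorem}
\begin{proof}
Level $i\in\{1,\dots,d\}$ performs $7\cdot2^{i-1}$ products of square matrices with $m4^{d-i}\le4^{1-i}n$ entries. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:F}, each costs $O(4^{-i}F(n)(n/m)^\eps)$, which also covers the additions. The sum over the levels is geometric. The $O(\sqrt{n/m})$ subproblems of side $s$ give the second term.
\end{proof}

\subsection{Transitive Closure and All Pairs Shortest Distances}
The transitive closure of a graph is obtained by adding the identity to its adjacency matrix and then repeatedly squaring, replacing nonzero entries by $1$ each time. Seidel's algorithm~\cite{Seidel}, which is also the one used in~\cite{CSV}, computes all distances with a logarithmic number of integer matrix products. Here we take $\K=\mathbb Q$ and words of $c\log n$ bits, for a large enough constant $c=c(\eps)$.

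\begin{theorem}
For graphs with $\sqrt n$ vertices, the transitive closure of a directed graph and all distances in a connected unweighted undirected graph can be computed in the $(m,\ell)$-TCU model in time
\[
T(n)=O\left(F(n)(n/m)^\eps\log n\right).
\]
\end{theorem}
\begin{proof}
Both algorithms use $O(\log n)$ products of matrices with entries in $\{0,\dots,N\}$, and $O(n\log n)$ other operations. Apply Theorem~\ref{thm:upper} after clearing the denominators of its schemes, and divide the result by the accumulated scaling factor. The recursion has depth $O(\log n)$ and constant coefficients, so all intermediate integers have $O(\log n)$ bits.
\end{proof}

\section{Relation with the asymptotic spectrum of tensors}\label{sec:lower}
We now prove the lower bounds. We first reduce an algorithm to the products of linear forms that it computes. A spectral point then bounds the contribution of each call in terms of its cost. A separate argument bounds the number of calls.

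\subsection{Reduction to products of linear forms}
The operands of a call may depend on the results of earlier calls. As in~\cite{S73}, this dependence disappears when we keep only the terms of degree two.

\begin{lemma}\label{lem:normal}
Every algebraic algorithm has an execution with the following property. Let it make $q$ calls, with $h_1,\dots,h_q$ rows, and $p$ CPU multiplications and divisions, not counting multiplications by constants. Then each entry of $AB$ is a $\K$-linear combination of products $f_1g_1,\dots,f_pg_p$ and of entries of products $X_1Y_1,\dots,X_qY_q$. Here $X_j$ has size $h_j\times s$ and $Y_j$ has size $s\times s$. Their entries, and the $f_i,g_i$, are linear forms in $(A,B)$.

For a ring algorithm, the $f_i$ and $X_j$ can be taken to depend only on $A$, and the $g_i$ and $Y_j$ only on $B$.
\end{lemma}
\begin{proof}
Since $\K$ is infinite and the tree is finite, some path is followed by a Zariski-dense set $S$ of inputs. By induction, each value on this path is given on $S$ by a rational function whose denominator has no zero in $S$. By density, the outputs equal the entries of $AB$ as rational functions.

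Fix $(A_0,B_0)\in S$, substitute $(A_0+A,B_0+B)$ for the input, and expand each value $v$ as a formal power series with homogeneous parts $v^{(0)},v^{(1)},\dots$. The quadratic parts of the outputs are the entries of $AB$. Those of the inputs and constants are zero. For a product $v=fg$ we have
\[
v^{(2)}=f^{(0)}g^{(2)}+f^{(2)}g^{(0)}+f^{(1)}g^{(1)},
\]
and the same identity holds for the matrices in a call. For a quotient $v=f/g$ we have $g^{(0)}\ne0$ and
\[
g^{(0)}v^{(2)}=f^{(2)}-v^{(0)}g^{(2)}-v^{(1)}g^{(1)}.
\]
Thus, apart from linear combinations of earlier quadratic parts, each of the $p$ CPU operations needs one product of linear forms, and each call needs one product of matrices of linear forms. The other steps need nothing new. The first claim follows by induction.

In a ring algorithm, each value $v$ is a noncommutative polynomial. Let $v^A$, $v^B$ and $v^{AB}$ collect its words of the form $a$, $b$ and $ab$, where $a$ is an entry of $A$ and $b$ is an entry of $B$. For scalars and for matrices,
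\[
(fg)^{AB}=f^{(0)}g^{AB}+f^{AB}g^{(0)}+f^Ag^B.
\]
Each output $v$ equals $v^{AB}$, so the same induction proves the second claim.
\end{proof}

Let $T_c=\sum_j(h_js+\ell)$ be the cost of the calls in this execution. The running time is at least $p+T_c$.

\begin{lemma}\label{lem:charge}
For a ring algorithm and every $\theta\in\Delta$,
\[
\frac p{N^{|\theta|}}+\frac{T_c}{F_\theta}\ge1.
\]
For an algebraic algorithm and every $\theta\in\Delta$ with $\theta_1\ge\theta_3$, the left side is at least $1/2$.
\end{lemma}
\begin{proof}
Let $\phi$ be a spectral point with exponents $\theta$. For $h\ge s$,
\[
hs+\ell=m\left(\frac hs+t-1\right)\ge m\max\left\{\frac hs,t\right\}\ge m\left(\frac hs\right)^{\theta_1}t^{1-\theta_1}.
\]
Since $F_\theta=mR^{|\theta|}t^{1-\theta_1}$, this gives
\begin{equation}\label{eq:call}
\frac{\phi(\mm{h,s,s})}{N^{|\theta|}}=\frac{(h/s)^{\theta_1}}{R^{|\theta|}}\le\frac{hs+\ell}{F_\theta}.
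\end{equation}
For a ring algorithm, Lemma~\ref{lem:normal} says that $\mm{N,N,N}\le\mm p\oplus\bigoplus_j\mm{h_j,s,s}$. Apply $\phi$, divide by $N^{|\theta|}$ and use~\eqref{eq:call}.

For an algebraic algorithm, split each linear form as $f=f^A+f^B$, and keep the terms that are bilinear in $(A,B)$. A scalar product leaves $f_i^Ag_i^B+g_i^Af_i^B$. A call leaves
\[
X_j^AY_j^B+\left((Y_j^A)^T(X_j^B)^T\right)^T.
\]
Hence
\begin{equation}\label{eq:two}
\mm{N,N,N}\le\mm{2p}\oplus\bigoplus_j\mm{h_j,s,s}\oplus\bigoplus_j\mm{s,s,h_j}.
\end{equation}
If $\theta_1\ge\theta_3$, then $\phi(\mm{s,s,h_j})\le\phi(\mm{h_j,s,s})$, and we conclude as before.
\end{proof}

\subsection{Ring algorithms}
Taking the best $\theta$ in Lemma~\ref{lem:charge} shows that Theorem~\ref{thm:upper} is optimal in its class, up to the factor $O((n/m)^\eps)$. It also shows that CPU multiplications do not help when the unit is large.

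\begin{theorem}\label{thm:ring}
For all $n\ge m$ and $\ell\ge0$, every tensor-only ring algorithm that multiplies two $\sqrt n\times\sqrt n$ matrices in the $(m,\ell)$-TCU model takes time
\[
T(n)\ge(m+\ell)\left(\frac nm\right)^{\omega(k)/2}.
\]
If $k>0$ and $n/m\le n^{(\omega(k)-2)/k}$, the bound holds for every ring algorithm.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:F}, choose $\theta\in\Delta$ with $F_\theta=F(n)$. A tensor-only algorithm has $p=0$, so Lemma~\ref{lem:charge} gives $T_c\ge F(n)$.

Now let $k>0$, so that $R>1$ and $t=R^{1-k}$. Our choice of $\theta$ means that
\[
\omega(k)=k\theta_1+\theta_2+\theta_3\le k|\theta|+2(1-k),
\]
so $|\theta|-2\ge(\omega(k)-2)/k$. The hypothesis on $n/m$ then gives $N^{|\theta|}\ge nR$. On the other hand, $F(n)=mR^{1-k+\omega(k)}\le mR^3=nR$. Both denominators in Lemma~\ref{lem:charge} are thus at least $F(n)$, and $p+T_c\ge F(n)$.
\end{proof}

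\subsection{The number of calls}
A single spectral point does not capture high latency once the CPU may multiply. The point $(0,1,1)$ forces $n/m$ calls when $p=0$, but it says nothing when $p\ge n$. Instead, we restrict the input to a subspace on which all calls vanish, and show that the problem left to the CPU is still hard.

\begin{lemma}\label{lem:compress}
Let $0<\delta\le1$, and let $U,W$ be spaces of $N\times N$ matrices with $\dim U+\dim W\ge(1+\delta)N^2$. Then the map $(A,B)\mapsto AB$ on $U\times W$ has rank at least $(\delta N/2)^\omega$.
\end{lemma}
\begin{proof}
Let $U_j$ be the space of $j$th columns of those matrices in $U$ whose columns $1,\dots,j-1$ are zero. Let $W_j$ be the space of $j$th rows of those matrices in $W$ whose rows $j+1,\dots,N$ are zero. Then $\sum_j\dim U_j=\dim U$ and $\sum_j\dim W_j=\dim W$. Therefore
\[
\sum_{j=1}^N\min\{\dim U_j,\dim W_j\}\ge\sum_{j=1}^N(\dim U_j+\dim W_j-N)\ge\delta N^2.
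\]
The terms on the left that are below $\delta N/2$ contribute at most $\delta N^2/2$, and every term is at most $N$. So there is a set $J$ of $d=\lceil\delta N/2\rceil$ indices with $\dim U_j,\dim W_j\ge d$ for all $j\in J$.

Choose a $d\times N$ matrix $P$ and an $N\times d$ matrix $Q$ such that $PU_j$ and $W_jQ$ have dimension $d$ for every $j\in J$. This is possible because these are finitely many nonempty Zariski-open conditions and $\K$ is infinite. For $1\le i\le d$ and $j\in J$, we can now choose:
\begin{itemize}
\item $A^{ij}\in U$, zero before column $j$, such that column $j$ of $PA^{ij}$ is the unit vector $e_i$;
\item $B^{ji}\in W$, zero after row $j$, such that row $j$ of $B^{ji}Q$ is $e_i^T$.
\end{itemize}
Only the inner indices from $j$ to $j'$ contribute to $PA^{ij}B^{j'i'}Q$. This matrix is thus zero if $j>j'$, and equals $e_ie_{i'}^T$ if $j=j'$. For $d\times d$ matrices of variables $x=(x_{ij})$ and $y=(y_{j'i'})$, with $j,j'\in J$, it follows that
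\[
P\Big(\sum_{i,j}x_{ij}z^{-j}A^{ij}\Big)\Big(\sum_{j',i'}y_{j'i'}z^{j'}B^{j'i'}\Big)Q
\]
equals $xy$ plus terms with positive powers of $z$. Hence the rank of our map is at least the border rank of $\mm{d,d,d}$, which is at least $d^\omega$ by Fact~\ref{fact:bini}.
\end{proof}

The classical algorithm makes $n/m$ calls when $s$ divides $N$. By the next theorem, saving any constant fraction of them forces $\Omega(n^{\omega/2})$ CPU work, however tall the remaining calls are.

\begin{theorem}\label{thm:calls}
Let $0<\delta\le1$. If an algebraic algorithm for multiplying two $\sqrt n\times\sqrt n$ matrices makes at most $(1-\delta)n/m$ calls on every input, then on some input its CPU performs at least $\frac12(\delta\sqrt n/2)^\omega$ multiplications and divisions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normal}, and let $V$ be the space of pairs $(A,B)$ on which all $qm$ entries of $Y_1,\dots,Y_q$ vanish. Then $\dim V\ge2n-qm\ge(1+\delta)n$. Write $\mu(A,B)=AB$. There are constant matrices $C_i$ such that
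\[
\mu(v)=\sum_{i=1}^pf_i(v)g_i(v)\,C_i\qquad\text{for all }v\in V.
\]
Let $U=\{A:(A,0)\in V\}$, and let $W$ be the projection of $V$ to the second component. Then $\dim U+\dim W=\dim V$. Choose a linear map $\Psi$ with $(\Psi(B),B)\in V$ for all $B\in W$. For $A\in U$ and $B\in W$, put $u=(A,0)$ and $w=(\Psi(B),B)$. Then
\[
AB=\mu(u+w)-\mu(u)-\mu(w)=\sum_{i=1}^p\big(f_i(u)g_i(w)+g_i(u)f_i(w)\big)C_i.
\]
So multiplication on $U\times W$ has rank at most $2p$, and Lemma~\ref{lem:compress} applies.
\end{proof}

\subsection{Algebraic algorithms}
We now combine the two arguments. Let
\[
\gamma=\frac{1-\sqrt{9-4\omega}}4.
\]
This number lies in $[0,1/4]$ and satisfies $2\gamma(1-2\gamma)=\omega-2$, so $\gamma\ge(\omega-2)/2$. In the next proof, the upper bounds of Fact~\ref{fact:exp} serve to show that a spectral point attaining $\omega$ cannot be too unbalanced.

\begin{theorem}\label{thm:general}
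For all $n\ge m$ and $\ell\ge0$, every algebraic algorithm that multiplies two $\sqrt n\times\sqrt n$ matrices in the $(m,\ell)$-TCU model takes time
\[
T(n)=\Omega\left(\min\left\{n^{\omega/2},\;\; m\left(\frac nm\right)^{\omega/2}\left(1+\frac\ell m\right)^{\gamma}+\frac nm(m+\ell)\right\}\right),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
Every call costs at least $m+\ell$. Theorem~\ref{thm:calls} with $\delta=1/2$ therefore gives $T(n)=\Omega(\min\{N^\omega,nt\})$. It remains to prove that $T(n)=\Omega(\min\{N^\omega,mR^\omega t^\gamma\})$.

By Fact~\ref{fact:spec}, there is a $\theta\in\Delta$ with $|\theta|=\omega$ and $\theta_2\ge\theta_1\ge\theta_3$. Lemma~\ref{lem:charge} gives
\[
T(n)\ge\tfrac12\min\{N^\omega,\;mR^\omega t^{1-\theta_1}\}.
\]
Put $v=2-\theta_1-\theta_2\ge0$. Since $1-\theta_1\ge v/2$, it suffices to show that $v\ge2\gamma$. This is clear if $v\ge1/2$. Otherwise let $c=1/(2(1-v))\in[1/2,1)$. As $(\theta_3,\theta_1,\theta_2)\in\Delta$, Facts~\ref{fact:spec} and~\ref{fact:exp} give
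\[
c\theta_3+2-v\le\omega(c)\le1+c+\frac{1-v}2,
\]
that is, $\theta_3\le1-(1-v)^2$. Hence
\[
\omega=2-v+\theta_3\le2+v-v^2=\frac94-\left(\frac12-v\right)^2,
\]
and so $v\ge1/2-\sqrt{9/4-\omega}=2\gamma$.
\end{proof}

Let $G(n)=\min\{n^{\omega/2},F(n)\}$. The better of Theorem~\ref{thm:upper} and fast multiplication on the CPU takes time $O(G(n)n^\eps)$. Theorem~\ref{thm:general} matches this at both ends of the latency range.

\begin{corollary}\label{cor:tight}
Every algebraic algorithm takes time $\Omega(G(n))$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\ell=O(m)$;
\item[(b)] $\omega(k)=2$, which holds whenever $\ell\ge m^{3/4}n^{1/4}$;
\item[(c)] $\ell\ge m^2$.
\end{enumerate}
If $\omega=9/4$, every algebraic algorithm takes time $\Omega(G(n)(m/n)^{1/48})$ for all $n\ge m$ and $\ell\ge0$.
\end{corollary}
\begin{proof}
Let $H=mR^\omega t^\gamma+nt$ be the second entry of the minimum in Theorem~\ref{thm:general}. In case~(a), $F(n)\le tmR^\omega=O(H)$. In case~(b), $F(n)=nt\le H$. In case~(c), $t^\gamma\ge m^{(\omega-2)/2}$, so $H\ge n^{\omega/2}$.

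Let $\omega=9/4$, so that $\gamma=1/4$. By case~(b) we may assume $k>1/2$. Then $H\ge n\max\{R^{(2-k)/4},R^{1-k}\}$, while $F(n)\le nR^{1/(4k)}$ by Corollary~\ref{cor:explicit}. Therefore
\[
\log_R\frac{F(n)}H\le\min\left\{\frac{(1-k)^2}{4k},\frac{(2k-1)^2}{4k}\right\}.
\]
On $[1/2,1]$ the first function decreases and the second increases, and both equal $1/24$ at $k=2/3$. Hence $F(n)\le R^{1/24}H$.
\end{proof}

One might hope to combine the work of the first algorithm in~\eqref{eq:old} with the latency cost of the second. This is possible only if $\omega=2$.

\begin{corollary}
Algebraic algorithms achieve time $\big(m(n/m)^{\omega/2}+n\ell/m\big)n^{o(1)}$ for all $m\le n$ and $\ell\ge0$ if and only if $\omega=2$.
\end{corollary}
\begin{proof}
If $\omega=2$, the CPU alone achieves this time. If $\omega>2$, take $N=R^3$ and $s=R^2$ for a growing integer $R$, and choose $\ell$ so that $t=R^{\omega-2}$. The proposed time is $nR^{\omega-2+o(1)}$. Theorem~\ref{thm:general} gives the lower bound $\Omega(nR^{(\omega-2)(1+\gamma)})$, and $\gamma>0$.
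\end{proof}

\section{Conclusion}
On a tensor unit with latency, the cost of square matrix multiplication is governed by the rectangular exponents. For tensor-only ring algorithms it is $F(n)$, up to a factor $O((n/m)^\eps)$, for all values of the parameters. For arbitrary algebraic algorithms it is $\min\{n^{\omega/2},F(n)\}$, up to a factor $O(n^\eps)$, outside one range of latencies. Two questions remain.
\begin{itemize}
\item Can commutativity or CPU multiplications beat $G(n)$ by a polynomial factor when $m\ll\ell<\min\{m^2,m^{3/4}n^{1/4}\}$? The answer would be negative if each of the three summands in~\eqref{eq:two} could be charged with its own spectral point. This is a form of the cover property of~\cite{VZ}, which is proved there for pairs of points one of which is a flattening rank.
\item The schemes behind Fact~\ref{fact:exp} are useful only at very large sizes, and we assumed exact arithmetic. How much of the gain survives with small rectangular schemes and low precision?
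\end{itemize}

\end{document}
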